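# Strong convergence without viscosity for box-constrained variational inequalities with inverse strongly accretive mappings in $L_p$, $p>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove that in real $L_p$ spaces, $2<p<\infty$, the plain projection method converges in norm for every solvable variational inequality, or system of two variational inequalities, with inverse strongly accretive mappings and a constraint set given by pointwise bounds. The step sizes are the usual ones, and no viscosity term, compactness or uniqueness is needed. The statement is false for $p=2$. We also prove that the relaxed method of Ceng et al. converges in norm in this setting after its viscosity term is deleted, provided that the accretive operator acts pointwise and the nonexpansive mappings are also strictly pseudocontractive. The results extend to $1<p<2$ for mappings that are inverse strongly accretive of order $q<p$. They rest on a dichotomy: a bounded sequence of approximate zeros either has a subsequence that converges in measure, or forces the mapping to vanish on a nondegenerate order interval.

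## 1 Introduction

Variational inequalities give a common form to obstacle problems, equilibrium problems and optimality conditions, see, for example, [1]. The simplest method for solving them alternates a forward step with a projection onto the constraint set. In 2006, Aoyama et al. [2] carried this method over to uniformly convex and 2-uniformly smooth Banach spaces, of which $L_p$, $p\ge2$, is the standard example. They proved weak convergence for inverse strongly accretive mappings. López et al. [3] obtained the corresponding result for forward-backward splitting. In a Hilbert space, weak convergence cannot be improved, by the example of Genel and Lindenstrauss [4]; see also [5, 6].

For this reason, later work has modified the method, most often by a Halpern or viscosity term [7]. Cai and Bu [8] treated in this way a system of two variational inequalities, studied in Hilbert spaces in [9]. Ceng et al. [10] introduced relaxed and composite viscosity methods, which converge strongly to a common solution of such a system, an infinite family of fixed point problems and an accretive inclusion. Halpern-type splitting methods appear in [3, 11]. The classical criteria for norm convergence of an unmodified method require an extra hypothesis, such as compactness, strong accretivity, oddness [12] or a solution set with interior points [13].

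In the present paper, we ask whether the modification is needed in the non-Hilbertian $L_p$ spaces. We show that it is not when the constraints are pointwise bounds. For $p>2$ and inverse strongly accretive mappings, the unmodified methods then converge in norm whenever a solution exists (Theorems 5.1 and 5.2). The mappings need only be defined on the constraint set, and the solution set may be noncompact (Example 3.1). Theorem 5.3 removes the viscosity term from the relaxed method of [10], under the restrictions stated in the abstract. The same proofs cover $1<p<2$ for mappings of order $q<p$.

The main step is Theorem 4.1, which says that oscillating approximate zeros produce a whole order interval of exact zeros. A Fejér monotone sequence cannot oscillate over such an interval, and this gives the convergence criterion of Theorem 4.2.

Several tools are borrowed. Excluding oscillation through Young measures is the strategy of Tartar [14], and replacing a sequence by conditionally independent copies is in the spirit of Aldous [15]. Lemma 2.4 is a form of the description of optimal sets [16] in $\ell_p$ given by Davis and Enflo [17]. The last step of Theorem 4.2 adapts Moreau's argument [13].

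## 2 Preliminaries

The following conventions hold unless we say otherwise. Let $(\Omega,\Sigma,\mu)$ be a probability space and $X=L_p(\mu)$ the real Lebesgue space, where
$$1<q<p<\infty,\qquad p\ne2 .$$
A change of density extends the convergence theorems to σ-finite measures. We write $p',q'$ for the conjugate exponents, and $c$ for positive constants whose value may change.

Put $j(t)=|t|^{p-2}t$, and let $j$ act pointwise on functions. The normalized duality mapping is $Jx=\|x\|^{2-p}jx$. A sequence $\{x_n\}$ is *$p$-equi-integrable* if $\{|x_n|^p\}$ is uniformly integrable. It is *Fejér monotone* with respect to a set $Z$ if $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in Z$.

A *box* is a nonempty set
$$C=[\varphi,\psi]=\{x\in X:\varphi\le x\le\psi\text{ a.e.}\},$$
where $\varphi,\psi:\Omega\to[-\infty,\infty]$ are measurable. Thus $X$, its positive cone and all obstacle sets are boxes. Pointwise truncation is the sunny nonexpansive retraction $\Pi_C$ of $X$ onto $C$.

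A mapping $B:C\to X$ is *$\alpha$-inverse strongly accretive of order $q$* [3], where $\alpha>0$, if
$$\langle Bx-By,j(x-y)\rangle\ge\alpha\|x-y\|^{p-q}\|Bx-By\|^q,\quad\forall x,y\in C.\tag{2.1}$$
For $q=2$ this is the usual condition $\langle Bx-By,J(x-y)\rangle\ge\alpha\|Bx-By\|^2$. A mapping $T$ is *strictly pseudocontractive* if $I-T$ satisfies (2.1) with $q=2$. By (2.1), $B$ is Lipschitz, and $Bx=By$ whenever the left side of (2.1) vanishes.

**Lemma 2.1** [18] *Let $q\le2$. There is $c_q>0$, with $c_2=p-1$, such that*
$$\|x+y\|^q\le\|x\|^q+q\|x\|^{q-p}\langle y,jx\rangle+c_q\|y\|^q,\quad\forall x,y\in X.$$
*Consequently, (2.1) implies for $\lambda>0$ that*
$$\|(I-\lambda B)x-(I-\lambda B)y\|^q\le\|x-y\|^q-\lambda(q\alpha-c_q\lambda^{q-1})\|Bx-By\|^q.\tag{2.2}$$

**Lemma 2.2** [19] *Let $\{t_n\}$ lie in a compact subset of $(0,1)$ and let $a_n,b_n\in X$. If $\limsup\|a_n\|\le r$, $\limsup\|b_n\|\le r$ and $\|t_na_n+(1-t_n)b_n\|\to r$, then $\|a_n-b_n\|\to0$.*

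The next statement combines the subsequence splitting lemma [20, Section 5.2] with the fundamental theorem on Young measures [21]. A *Carathéodory function* $\Phi(\omega,t)$ is measurable in $\omega$ and continuous in $t$.

**Lemma 2.3** *Every bounded sequence in $X$ has a subsequence $\{x_n\}$ for which there are pairwise disjoint sets $S_n\in\Sigma$ and a measurable family $\{\nu_\omega\}$ of probability measures on $\mathbb R$ such that:*

(a) *$x_n'=x_n1_{\Omega\setminus S_n}$ is $p$-equi-integrable;*

(b) *$\int\Phi(\omega,x_n'(\omega))\,d\mu\to\iint\Phi(\omega,t)\,d\nu_\omega(t)\,d\mu$ for every Carathéodory function with $|\Phi(\omega,t)|\le h(\omega)+c|t|^p$, $h\in L_1$;*

(c) *$\{x_n\}$ converges in measure on $E\in\Sigma$ if and only if $\nu_\omega$ is a point mass for a.e. $\omega\in E$.*

The *$p$-mean* of real numbers $t_1,\dots,t_k$ with weights $\pi_i>0$ is the unique $t$ with $\sum\pi_ij(t-t_i)=0$. It lies between $\min t_i$ and $\max t_i$. It is nondecreasing in each $t_i$ and commutes with translations, so it is 1-Lipschitz for the maximum norm. For $k=2$, the $p$-means are exactly the proper convex combinations. Let $\mathcal K_N$ be the set of functions on $\mathbb R^N$ obtained from the coordinate functions by taking finitely many $p$-means. We write $\operatorname{med}$ for the median of three numbers.

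**Lemma 2.4** (cf. [17]) *Let $Y\subset\mathbb R^N$, $N\ge2$, be closed and stable under coordinatewise $p$-means. If every two coordinates of $v\in\mathbb R^N$ agree with those of some point of $Y$, then $v\in Y$.*

*Proof* For $\eta>0$, the set $Y_\eta=Y+[-\eta,\eta]^N$ is closed, stable under $p$-means and convex, and it has interior points. By [22, Theorem 18.8], it is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique. Let $v_0$ be such a point, with outer normal $a$. It suffices to show that $a$ has at most two nonzero coordinates, since then $v\in Y_\eta$ for every $\eta$.

Suppose that $\sum\pi_ijk_i=0$, where $\pi_i>0$ and $a\cdot k_i>0$. Choose $h$ with $0<a\cdot h<\min_i a\cdot k_i$. For small $t>0$, the points $v_0+t(h-k_i)$ belong to $Y_\eta$, but their $p$-mean $v_0+th$ does not. This is impossible, so $0\notin\operatorname{conv}\{jk:a\cdot k>0\}$.

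By separation, there is $z\ne0$ with $z\cdot jk\ge0$ whenever $a\cdot k>0$. Hence $z\cdot jk=0$ whenever $a\cdot k=0$. Vectors $k$ with one or two nonzero coordinates show that $z$ is a multiple of $ja$. If, say, $a_1a_2a_3\ne0$, then $k=(1/a_1,1/a_2,-2/a_3,0,\dots,0)$ gives $2=2^{p-1}$, contrary to $p\ne2$. □

**Lemma 2.5** *Let $B$ satisfy (2.1) on a box in an $L_p$ space over any measure, and let $Z=B^{-1}0$. Then $Z$ is closed and convex, and it is stable under the pointwise action of $\operatorname{med}$ and of every $\Phi\in\mathcal K_N$.*

*Proof* Closedness is clear. A pointwise $p$-mean $v$ of points $v_i\in Z$ lies in the box, and $\sum\pi_i\langle Bv,j(v-v_i)\rangle=0$. Each term is nonnegative, so $Bv=0$. This proves convexity and stability under $\mathcal K_N$.

Given three points of $\mathbb R^2$ and numbers $a_1,a_2$, at least two of the points have $a_1t_1$ no smaller than its median value, and the same holds for $a_2t_2$. One point has both properties. Hence the coordinatewise median of the three points lies in their convex hull.

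For a finite set $T\subset\mathbb R^3$, Lemma 2.4 now shows that $\operatorname{med}|_T$ lies in the closure of $\{\Phi|_T:\Phi\in\mathcal K_3\}$. Since all these functions are 1-Lipschitz, a sequence in $\mathcal K_3$ converges to $\operatorname{med}$ pointwise on $\mathbb R^3$. Dominated convergence gives the last assertion. □

## 3 Formulations

Let $C$ be a box, $B_1,B_2:C\to X$ and $\lambda_1,\lambda_2>0$. The system of variational inequalities (SVI) considered in [8, 10] asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle\lambda_1B_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\lambda_2B_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{3.1}$$
For $B_1=B$ and $B_2=0$, it becomes the problem of [2]: find $x^*\in C$ with
$$\langle Bx^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C.\tag{3.2}$$

We call $R:X\to C$ a *pointwise resolvent* if $(Rx)(\omega)=\varrho(\omega,x(\omega))$, where $\varrho$ is measurable in $\omega$, and nondecreasing and 1-Lipschitz in its second variable. Since $Rx-Ry$ and $(I-R)x-(I-R)y$ have the same sign at each point,
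$$\|Rx-Ry\|^p+\|(I-R)x-(I-R)y\|^p\le\|x-y\|^p.\tag{3.3}$$
Given pointwise resolvents $R_1,R_2$, define $G:C\to C$ by
$$G=R_1(I-\lambda_1B_1)R_2(I-\lambda_2B_2).\tag{3.4}$$

**Lemma 3.1** [10, Lemma 3.2] *Let $R_1=R_2=\Pi_C$. Then $(x^*,y^*)$ solves SVI (3.1) if and only if $x^*\in\operatorname{Fix}(G)$ and $y^*=\Pi_C(x^*-\lambda_2B_2x^*)$.*

A *pointwise accretive operator* is an operator
$$Ax=\{v\in X:v(\omega)\in\mathfrak a_\omega(x(\omega))\text{ a.e.}\},$$
where the $\mathfrak a_\omega$ are maximal monotone graphs in $\mathbb R^2$ whose scalar resolvents define pointwise resolvents $J_r=(I+rA)^{-1}:X\to C$. For $x,b\in X$, the function $|x-J_r(x-rb)|$ is pointwise nondecreasing in $r$. The normal cones of the intervals $[\varphi(\omega),\psi(\omega)]$ give $J_r=\Pi_C$.

The following example shows that norm convergence cannot be deduced from uniqueness or compactness.

**Example 3.1** Let $p>2$, $X=L_p[0,1]$, $C=[-1,1]$ and $\vartheta=1-2/p$. Choose an integer $k\ge2$ with $k>\vartheta(k+p-1)$, and put
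$$V=V(x)=\int x_+^{k+p-1},\qquad Bx=V^{\vartheta}x_+^k+\eta V^{1+\vartheta}x .$$
Let $B'h$ be the derivative of $B$ along a segment in $C$ with unit direction $h$, at a point where $V>0$. Put $a^p=\int x_+^{k-1}|h|^p$. Hölder's inequality gives
$$|V'h|\le(k+p-1)V^{1/p'}a,\qquad|\langle x_+^k,jh\rangle|\le V^{1/p}a^{p-1}.$$
For small $\eta>0$, Young's inequality then yields
$$\langle B'h,jh\rangle\ge V^\vartheta\big[(k-\vartheta(k+p-1))a^p+\eta V-2(k+p-1)\eta V^{1/p'}a\big]\ge cV^\vartheta(a^p+V).$$
Since $\|x_+^{k-1}h\|\le a$ and $\|x_+^k\|\le V^{1/p}\le 1$, we also have
$$\|B'h\|^2\le cV^{2\vartheta}(a^p+V)^{2/p}\le cV^\vartheta(a^p+V).$$
The part of the segment where $V=0$ is an interval on which $B=0$. Integration along the segment therefore gives (2.1) with $q=2$. The zero set of the nonconstant mapping $B$ is the noncompact box $[-1,0]$.

## 4 Approximate zeros and convergence criteria

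In this section, we describe the approximate zeros of an inverse strongly accretive mapping and derive a criterion for norm convergence. Recall that $p\ne2$ and $1<q<p$.

**Theorem 4.1** *Let $C$ be a box and let $B:C\to X$ be inverse strongly accretive of order $q$. Let $\{x_n\}\subset C$ be bounded, with $\|Bx_n-b\|\to0$ for some $b\in X$.*

(a) *If $B$ is not constant, then $\{x_n\}$ is $p$-equi-integrable.*

(b) *Suppose that no subsequence of $\{x_n\}$ converges in measure. Then there are $w\in C$, $\rho>0$ and a set $E$ of positive measure such that $\{x_n\}$ does not converge in measure on $E$, and*
$$[w-\rho1_E,\,w+\rho1_E]\subset B^{-1}b.$$

We may assume that $b=0$. After passing to a subsequence and translating, we may also assume that Lemma 2.3 applies, that $x_n\rightharpoonup0\in C$, and that $x_n''=x_n1_{S_n}$ satisfies $\|x_n''\|\to\kappa\ge0$. Then $\nu_\omega$ has mean zero and is carried by $[\varphi(\omega),\psi(\omega)]$.

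Let $\hat\Omega$ be the disjoint union of two parts:

- the *product part* $\Omega\times\mathbb R^{\mathbb N}$, with measure $d\mu(\omega)\prod_id\nu_\omega(t_i)$;
- the *added atoms* $1,2,\dots$, each of mass $\kappa^p$.

We write the elements of $\hat X=L_p(\hat\Omega)$ as pairs accordingly. Let $X_k$ consist of those which depend only on $\omega,t_1,\dots,t_k$ and vanish at the added atoms $i>k$, so that $X_0=X$. Put
$$\hat C=\{(u,g):\varphi\le u\le\psi,\ 0\le g\le1\},\qquad\xi_i=(t_i,1_{\{i\}}).$$

**Lemma 4.1** *There is an extension $\hat B:\hat C\to\hat X$ of $B$ satisfying (2.1), such that $\hat B(\hat C\cap X_k)\subset X_k$ and $\hat B\xi_k=0$ for all $k\ge1$.*

*Proof* We first extend $B$ to $\hat C\cap X_1$. Let $\mathcal D$ consist of the pairs $(u,\tau)$, where $\tau\in\mathbb R$ and $u$ is a Carathéodory function with $|u|\le h(\omega)+c|t|$, $h\in L_p$. Define $\mathcal D^*$ in the same way with $|u|\le h(\omega)+c|t|^{p-1}$, $h\in L_{p'}$. These spaces are dense in $X_1$ and $X_1^*$, respectively. Define linear mappings on them by
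$$I_n(u,\tau)=u(\cdot,x_n')1_{\Omega\setminus S_n}+\tau x_n'',\qquad I_n^*(u,\tau)=u(\cdot,x_n')1_{\Omega\setminus S_n}+\tau\,jx_n''.$$
Then $jI_nv=I_n^*jv$. By Lemma 2.3 and $\mu(S_n)\to0$, we have $\|I_nv\|\to\|v\|$ and $\|I_n^*v^*\|\to\|v^*\|$.

Let $\mathcal D_C$ consist of the pairs in $\mathcal D$ with $\varphi\le u\le\psi$ for all $t$ and $0\le\tau\le1$. By truncation, it is dense in $\hat C\cap X_1$, and $I_n\mathcal D_C\subset C$. Fix a free ultrafilter $\mathcal U$. For $v\in\mathcal D_C$, define $\hat Bv\in X_1$ by
$$\langle\hat Bv,v^*\rangle=\lim_{\mathcal U}\langle BI_nv,I_n^*v^*\rangle,\quad\forall v^*\in\mathcal D^*.$$
Then $\|\hat Bv-\hat B\bar v\|\le\lim_{\mathcal U}\|BI_nv-BI_n\bar v\|$, and the choice $v^*=j(v-\bar v)$ gives (2.1). In particular, $\hat B$ is Lipschitz and extends to $\hat C\cap X_1$.

For $x\in C$, we have $I_n(x,0)\to x$. Lemma 2.3(b) and $jx_n''\rightharpoonup0$ then give $\hat Bx=Bx$. The element $\xi_1$ is represented by $(\operatorname{med}(\varphi,t,\psi),1)$, which $I_n$ maps to $x_n$. Hence $\hat B\xi_1=0$.

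Regarded in $X_1$, the sequence $\{x_n\}$ has the same splitting and satisfies $\hat Bx_n\to0$. By Fubini's theorem, its Young measure at $(\omega,t_1)$ is again $\nu_\omega$, and at the added atom it is the point mass at $0$. The construction uses only that the measure is finite, so it can be repeated. This gives compatible extensions to all the sets $\hat C\cap X_k$, whose union is dense in $\hat C$. □

Put $Z=\hat B^{-1}0$. By the law of large numbers, $n^{-1}\sum_{i\le n}\xi_i\to0$ in $\hat X$. Hence $0\in Z$ by Lemma 2.5.

*Proof of Theorem 4.1(a)* The reduction above applies within any subsequence, so it suffices to show that $\kappa>0$ implies $B=0$.

Let $e_1,\dots,e_N$ be the unit vectors of $\mathbb R^N$. The closure of $\{(\Phi(e_1),\dots,\Phi(e_N)):\Phi\in\mathcal K_N\}$ contains all the points $(e_i+e_l)/2$. By Lemma 2.4, it contains $(\frac12,\dots,\frac12)$. Choose $\Phi\in\mathcal K_N$ with $\Phi(e_i)\ge\frac13$ for all $i$.

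The point $\Phi(\xi_1,\dots,\xi_N)$ belongs to $Z$. Its second component has norm at least $\kappa N^{1/p}/3$, and its first has norm at most $\|\max_{i\le N}|t_i|\|=o(N^{1/p})$. Since $Z$ is convex and contains $0$, for every $r>0$ there is $(z,2g)\in Z$ with $\|z\|\le1$ and $\|g\|=r$.

Let $x\in C$ and $a=\hat B(x,g)$. Comparing $(x,g)$ with $(x,0)$ and with $(z,2g)$ in (2.1), we get
$$\alpha r^{p-q}\|a-Bx\|^q\le\langle a,(0,jg)\rangle,\qquad\alpha r^{p-q}\|a\|^q\le\langle a,(j(x-z),-jg)\rangle .$$
Adding these gives
$$\alpha r^{p-q}\big(\|a-Bx\|^q+\|a\|^q\big)\le\|a\|(\|x\|+1)^{p-1}.$$
As $r\to\infty$, first $\|a\|\to0$ and then $\|a-Bx\|\to0$. Thus $Bx=0$. □

We turn to (b). Now the set $\Omega_0$ where $\nu_\omega$ is not a point mass has positive measure. From here on, all points and test functions that we construct vanish at the added atoms. We identify $E\in\Sigma$ with $E\times\mathbb R^{\mathbb N}$. The symbols $\mathbb E$ and $\mathbb P$ refer to integration in the variables $t_i$ with $\omega$ fixed. Put
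$$\gamma=\min\{1,p-1\}<\gamma^*=\max\{1,p-1\}.$$
The next lemma finds a segment in $Z$ along whose direction $j$ is sensitive to small perturbations only on a set of small probability.

**Lemma 4.2** *Let $\delta>0$. There are $w\in C\cap Z$, a function $y$ and a set $S$ depending on $\omega$ and finitely many variables $t_1,\dots,t_N$, a set $E\subset\Omega_0$ of positive measure, and positive numbers $A_1,A_2,\ell,m$ and $P<1$ with the following properties.*

(i) *$\mathbb E\,jy=0$ a.e. on $\Omega$, $y\neq0$, and $w+y\in Z$. The same holds after any shift of the variables $t_i$.*

(ii) *On $E$ we have $\mathbb P(S)\le P$, and for every real $h$ the function $\Delta(h)=j(y+h)-jy$ satisfies*
$$|\Delta(h)|\le A_1(1+|h|/\ell)^p|h|^\gamma,\tag{4.1}$$
$$|\Delta(h)|\le A_2|h|^{\gamma^*}\quad\text{outside }S,\tag{4.2}$$
$$\mathbb E\big[1_S|\Delta(h)|\big]\ge m|h|^\gamma.\tag{4.3}$$

(iii) *$A_1P^{q'/p'}\le\delta m$.*

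(iv) *$w\pm\rho_01_E\in C$ for some $\rho_0>0$.*

*Proof* **Bounded zeros.** The points $\operatorname{med}(\xi_i,\xi_{i+2l-1},\xi_{i+2l})$ belong to $Z$ and vanish at the added atoms. Averaging over $l$ shows that $u_i=\Theta(\omega,t_i)\in Z$, where
$$\Theta(\omega,t)=\iint\operatorname{med}(t,t',t'')\,d\nu_\omega(t')\,d\nu_\omega(t'').$$
We have $|u_i|\le M(\omega):=2\int|t|\,d\nu_\omega$, and $M\in L_p$. For a.e. $t$, the derivative of $\Theta(\omega,\cdot)$ is $2\nu_\omega(-\infty,t)\,\nu_\omega(t,\infty)$. So for $\omega\in\Omega_0$, the $u_i$ are independent, identically distributed, bounded and nonconstant.

**Balancing.** Let $v_1,\dots,v_r$ be finite convex combinations of the $u_i$. Put $w_0=0$, and define $z_k$ and $w_{k+1}\in C$ by
$$z_k=\operatorname{med}\big(w_k,\min_iv_i,\max_iv_i\big),\qquad\mathbb E\,j(z_k-w_{k+1})=0.$$
Suppose that $w_k\in Z$. Then $z_k\in Z$, because $z_k$ is obtained from $v_1$ by applying $\operatorname{med}(w_k,\cdot,v_i)$ for $i=2,\dots,r$. Since $\langle Bw_{k+1},j(w_{k+1}-z_k)\rangle=0$, also $w_{k+1}\in Z$.

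For fixed $\omega$, the $w_k(\omega)$ are the iterates of a continuous nondecreasing self-mapping of $[-M(\omega),M(\omega)]$. Hence they converge to a fixed point $w(\omega)$, and $w\in Z$ by dominated convergence. The function
$$y=\big(\min_iv_i-w\big)_+-\big(w-\max_iv_i\big)_+$$
satisfies $\mathbb E\,jy=0$ and $w+y\in Z$, and so do its shifts. It remains to choose the $v_i$. Note that $q'/p'>1$.

**The case $p>2$.** Fix $\eta\in(0,\frac14)$ with $(\frac12+2\eta)^{q'/p'}<\frac12-\eta$. Let $v_1,\dots,v_r$ be averages over disjoint blocks of $n$ of the $u_i$. By the central limit theorem, we can fix $n$, rationals $t<t'$, a number $\ell$ and a set $E\subset\Omega_0$ of positive measure on which
$$\mathbb P(v_1\le t)\ge\tfrac12-\eta,\qquad\mathbb P(v_1\ge t')\ge\tfrac12-\eta,\qquad2M\le\ell.$$
Put $d=(t'-t)/2$. On $E$ we have $|y|\le\ell$, and one of the events $\{y\ge d\}$, $\{y\le-d\}$ has probability at least $(\frac12-\eta)^r$. Since $\mathbb Ey_+^{p-1}=\mathbb Ey_-^{p-1}$,
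$$\min\{\mathbb P(v_1>w)^r,\mathbb P(v_1<w)^r\}\ge(d/\ell)^{p-1}\big(\tfrac12-\eta\big)^r .$$
For large $r$, both $\mathbb P(v_1>w)$ and $\mathbb P(v_1<w)$ are therefore at least $\frac12-2\eta$, hence at most $\frac12+2\eta$. Take
$$S=\{y\ne0\},\quad P=2\big(\tfrac12+2\eta\big)^r,\quad m=\tfrac12d^{p-2}\big(\tfrac12-\eta\big)^r,\quad A_1=(p-1)\ell^{p-2},\quad A_2=1.$$
Then (4.1) and (4.2) are immediate, and (4.3) follows from $|j(y+h)-jy|\ge\frac12|y|^{p-2}|h|$. Property (iii) and $P<1$ hold for large $r$.

**The case $p<2$.** Take $r=2$. Let $v_1$ be the average of $u_1,\dots,u_{kn}$ and $v_2$ the average of $u_{n+1},\dots,u_{(k+1)n}$. Fix $\omega\in\Omega_0$ and let $n\to\infty$. After centering and scaling, $(v_1,v_2)$ has bounded second moments and converges in law to a pair of standard Gaussian variables with correlation $1-1/k$.

In this normalization, the nonincreasing functions $t\mapsto\mathbb E\,j(\operatorname{med}(t,v_1,v_2)-t)$ converge pointwise to an odd, strictly decreasing function. So their zeros $w$ tend to $0$. Consequently, $\mathbb P(y=0)$ tends to the probability $\chi_k>0$ that the two Gaussian variables have opposite signs.

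Hence there are $n$, $\tau>0$ and a set $E\subset\Omega_0$ of positive measure on which
$$\chi_k/2\le\mathbb P(y=0)\le\mathbb P(|y|\le\tau)\le2\chi_k.$$
Then (ii) holds with
$$S=\{|y|\le\tau\},\quad P=2\chi_k,\quad m=\chi_k/2,\quad A_1=2,\quad A_2=2(\tau/2)^{p-2},\quad\ell=1.$$
Since $\chi_k\to0$, property (iii) and $P<1$ hold if $k$ was chosen large.

In both cases, $\mathbb P(y\ne0)>0$ on $E$. Since $\mathbb E\,jy=0$, the function $y$ takes both signs there, and so $\varphi<w<\psi$ a.e. on $E$. Shrinking $E$ gives (iv). □

*Proof of Theorem 4.1(b)* Apply Lemma 4.2 with a number $\delta$, depending only on $p$ and $q$, which is fixed in Step 3. Let $y_k$ be the copy of $y$ that uses the $k$th block of $N$ variables. Define $L>0$ by $e^{-\gamma p'L}=P$. Since $\gamma^*>\gamma$, there is $0<\varepsilon\le\min\{1,\ell,\rho_0/2\}$ such that
$$A_2(2\varepsilon L)^{\gamma^*}\le\varepsilon^\gamma\min\{m/2,\ A_1e^{-\gamma L}\}.\tag{4.4}$$
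We shall prove the assertion with $\rho=\varepsilon/4$.

Let $D\ge1$ be an integer, and put
$$H=\frac1{4D},\qquad\theta(s)=\min\{1,e^s\},\qquad a(s)=\varepsilon H\int_{-\infty}^s\theta .$$
Then $a(s)\le e^s$, $a(D)\ge\varepsilon/4$ and $a(2D)\le\varepsilon$.

For $0\le k\le D$, a *state of level $k$* consists of a point
$$x=w+z+g,\qquad z=\sum_{i\le k}c_iy_i,\quad0\le c_i\le H,$$
and a bounded function $s\le D+k$, such that $g$ and $s$ depend only on $\omega$ and the first $k$ blocks, and $|g|\le a(s)1_E$. The point $x$ lies in $\hat C$, being the midpoint of $w+2z$ and $w+2g$. By Lemma 4.1, $\hat Bx$ does not depend on the later blocks. Hence
$$\langle\hat Bx,jy_{k+1}\rangle=0.\tag{4.5}$$
Define
$$Q(x,s)=\int_E|\hat Bx|\,\theta(s)^\gamma,\qquad\mathcal G(s)=\Big(\int_Ee^{\gamma p's}\Big)^{q'/p'},$$
and let $\Lambda_k$ be the supremum of $Q(x,s)/\mathcal G(s)$ over the states of level $k$.

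**Step 1.** We show that $\Lambda_D\le K$, with $K$ independent of $D$.

Take a state of level $D$, and write $y=y_{D+1}$. By convexity, $\bar x=w+z+y/4\in Z$. Since $\langle g,jy\rangle=0$, we have $\|\bar x-x\|\ge\|y\|/4$. By (2.1), (4.5) and (4.1),
$$\alpha(\|y\|/4)^{p-q}\|\hat Bx\|^q\le-4^{1-p}\langle\hat Bx,\Delta(-4g)\rangle\le cA_1\|\hat Bx\|\,\big\|e^{\gamma s}1_E\big\|_{p'}.$$
Also $Q(x,s)\le\|\hat Bx\|\,\|e^{\gamma s}1_E\|_{p'}$. Since $1+1/(q-1)=q'$, the claim follows.

**Step 2.** We bound a state of level $k<D$ by states of level $k+1$.

Let $y$, $S$ and $\Delta$ now refer to the $(k+1)$st block. Let $\zeta=1$ where $\hat Bx\ge0$, and $\zeta=-1$ elsewhere. Put
$$s_1=\begin{cases}s+1&\text{on }S,\\ s-L&\text{outside }S,\end{cases}\qquad s_l=s_1-(l-1),\quad l\ge1.$$
Define $g_0=g$, and define $g_l$ for $l\ge1$ as follows:

- on $S$, let $g_1=g+\varepsilon H\theta(s)\zeta1_E$;
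- outside $S$, let $g_1$ be the truncation of $g$ to $[-a(s_1),a(s_1)]$;
- for $l\ge2$, let $g_l$ be the truncation of $g_{l-1}$ to $[-a(s_l),a(s_l)]$.

Since $a(s)+\varepsilon H\theta(s)\le a(s+1)$, we have $|g_l|\le a(s_l)1_E$ for all $l\ge1$. For $l\ge0$, set
$$\tau_l=\frac H{(l+1)(l+2)},\qquad x^l=w+z+\Big(\sum_{i<l}\tau_i\Big)y+g_l,\qquad h_l=\frac{g_{l+1}-g_l}{\tau_l}.$$
Then $x^0=x$, each $(x^l,s_l)$ with $l\ge1$ is a state of level $k+1$, and $x^l\to w+z+Hy\in Z$. On $E$,
$$\begin{aligned}&h_0=2\varepsilon\theta(s)\zeta\ \text{ on }S,\qquad|h_0|\le2\varepsilon L\theta(s)\ \text{ outside }S,\\&|h_l|\le6l^2\varepsilon\theta(s_l)\ \text{ for }l\ge1,\end{aligned}\tag{4.6}$$
and all the $h_l$ vanish outside $E$.

Since $x^{l+1}-x^l=\tau_l(y+h_l)$, accretivity gives
$$\big\langle\hat Bx^{l+1}-\hat Bx^l,\ jy+\Delta(h_l)\big\rangle\ge0.$$
Sum over $l$. The terms containing $jy$ telescope, and their sum tends to zero by (4.5) and $\hat Bx^l\to0$. Therefore
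$$\langle\hat Bx,\Delta(h_0)\rangle\le\sum_{l\ge1}\int_E|\hat Bx^l|\big(|\Delta(h_{l-1})|+|\Delta(h_l)|\big).\tag{4.7}$$

By (4.2), (4.4) and (4.6),
$$|\Delta(h_0)|\le\varepsilon^\gamma\theta(s)^\gamma\min\{m/2,\ A_1e^{-\gamma L}\}\quad\text{on }E\setminus S.\tag{4.8}$$
On $E\cap S$, the function $\Delta(h_0)$ has the sign $\zeta$. The functions $\hat Bx$, $\zeta$ and $s$ do not depend on the $(k+1)$st block. Integrating over that block first, and using (4.3) and (4.8), we obtain
$$\langle\hat Bx,\Delta(h_0)\rangle\ge\tfrac m2\,\varepsilon^\gamma Q(x,s).$$

For the right side of (4.7), we use $\theta(s)\le e^t\theta(s-t)$, valid for $t\ge0$. Together with (4.1), (4.6) and (4.8), it gives
$$|\Delta(h_{l-1})|+|\Delta(h_l)|\le cA_1l^{2p+2}\varepsilon^\gamma\theta(s_l)^\gamma,\quad l\ge1,$$
where $c$ depends only on $p$. For $l=1$ and outside $S$, the factor $e^{-\gamma L}$ in (4.8) is what keeps $c$ independent of $L$. Consequently,
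$$Q(x,s)\le\frac{cA_1}m\sum_{l\ge1}l^{2p+2}Q(x^l,s_l).\tag{4.9}$$

**Step 3.** We iterate (4.9).

On $E$, we have $\mathbb E\,e^{\gamma p'(s_1-s)}\le(e^{\gamma p'}+1)P$. Since $s_1-s$ depends only on $\omega$ and the $(k+1)$st block,
$$\mathcal G(s_l)\le cP^{q'/p'}e^{-\gamma q'l}\,\mathcal G(s).$$
By (4.9) and Lemma 4.2(iii), $\Lambda_k\le c_*\delta\Lambda_{k+1}$, where $c_*$ depends only on $p$ and $q$. We fix $\delta=e^{-\gamma q'-1}/c_*$. Then Step 1 gives $\Lambda_0\le Ke^{-(\gamma q'+1)D}$.

Let $g\in X$ with $|g|\le(\varepsilon/4)1_E$. For every $D$, the point $w+g$ and the constant function $s=D$ form a state of level $0$, with $\mathcal G(s)\le e^{\gamma q'D}$. Hence
$$\int_E|B(w+g)|\,d\mu\le Ke^{-D}.$$
Letting $D\to\infty$, we see that $B(w+g)$ vanishes on $E$. Thus $\langle B(w+g)-Bw,jg\rangle=0$, and $B(w+g)=0$ by (2.1). Finally, $E\subset\Omega_0$, so $\{x_n\}$ does not converge in measure on $E$ by Lemma 2.3(c). □

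**Corollary 4.1** *Let $B$ be inverse strongly accretive of order $q$ on a box $C$, with exactly one zero. Then every bounded sequence $\{x_n\}\subset C$ with $Bx_n\to0$ converges in norm to that zero.*

*Proof* If $B$ is constant, then $C$ is a single point. Otherwise, by Theorem 4.1(b), every subsequence has a further subsequence that converges in measure. By Theorem 4.1(a) and Vitali's theorem, it converges in norm, and its limit is the zero of $B$. □

We can now prove the convergence criterion.

**Theorem 4.2** *Let $C$ be a box and let $B:C\to X$ be inverse strongly accretive of order $q$, with $B^{-1}0\ne\emptyset$. Let $\{x_n\}\subset X$ be Fejér monotone with respect to $B^{-1}0$. Suppose that there are $\tilde x_n\in C$ with $\|x_n-\tilde x_n\|\to0$ and $\|B\tilde x_n\|\to0$. Then $\{x_n\}$ converges in norm to a zero of $B$.*

*Proof* If $B$ is constant, then $B^{-1}0=C$. So $\|x_k-x_n\|\le2\|x_n-\tilde x_n\|$ for $k\ge n$, and the assertion follows.

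Let $B$ be nonconstant. If a subsequence of $\{\tilde x_n\}$ converges in measure, then by Theorem 4.1(a) it converges in norm to a zero of $B$. Fejér monotonicity then gives the assertion.

Otherwise, take $w$, $\rho$ and $E$ from Theorem 4.1(b). Put $a_n=x_n-w$ and $g=-\rho1_E\operatorname{sgn}(a_{n+1}-a_n)$. There is $c>0$ such that $|j(t\pm\rho)-j(t)|\ge c/(1+t^2)$ for all real $t$. Hence, pointwise,
$$\begin{aligned}|a_{n+1}-g|^p-|a_n-g|^p&=|a_{n+1}|^p-|a_n|^p+p\int_{a_n}^{a_{n+1}}\big(j(t-g)-j(t)\big)\,dt\\&\ge|a_{n+1}|^p-|a_n|^p+c1_E|\arctan a_{n+1}-\arctan a_n|.\end{aligned}$$
Since $w+g$ is a zero of $B$, the left side has a nonpositive integral. Summing over $n$ gives
$$c\sum_n\int_E|\arctan a_{n+1}-\arctan a_n|\,d\mu\le\|a_0\|^p.$$
So $\{x_n\}$ converges a.e. on $E$, and the limit is finite by Fatou's lemma. Then $\{\tilde x_n\}$ converges in measure on $E$, contrary to the choice of $E$. □

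**Remark 4.1** The hypotheses of this section cannot simply be dropped.

(a) Theorem 4.1 fails for the order $q=p>2$. Let $T$ be the conditional expectation given the first variable on $L_p([0,1]^2)$. Since $L_p$ is $p$-uniformly convex [18], $I-T$ satisfies (2.1) with $q=p$. Its zero set contains bounded oscillating and concentrating sequences, but no nondegenerate box.

(b) Theorem 4.2 fails for arbitrary closed convex sets $C$, already for $q=2<p$. Indeed, $L_p[0,1]$ contains $\ell_2$ isometrically, and with it the example of [4].

## 5 Relaxed algorithms without viscosity and convergence criteria

In this section, we apply Theorem 4.2 to the problems of Section 3.

**Assumption 5.1** Let $X=L_p(\mu)$ with $p\ne2$, and let $1<q\le2$ with $q<p$. Suppose that:

(i) $C$ is a box, and $R_1,R_2:X\to C$ are pointwise resolvents;

(ii) $B_i:C\to X$ is $\alpha_i$-inverse strongly accretive of order $q$ for $i=1,2$;

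(iii) $0<\lambda_i<(q\alpha_i/c_q)^{1/(q-1)}$ for $i=1,2$.

For $q=2<p$, condition (iii) is the usual restriction $0<\lambda_i<2\alpha_i/(p-1)$. By (2.2) and (3.3), the mapping $G$ in (3.4) is nonexpansive.

**Lemma 5.1** *Let Assumption 5.1 hold and let $x^*\in\operatorname{Fix}(G)$. Let $\{x_n\}\subset C$ be bounded, with $\|x_n-x^*\|-\|Gx_n-x^*\|\to0$. Put $y_n=R_2(I-\lambda_2B_2)x_n$ and $y^*=R_2(I-\lambda_2B_2)x^*$. Then*
$$B_2x_n\to B_2x^*,\quad B_1y_n\to B_1y^*,\quad x_n-y_n\to x^*-y^*,\quad x_n-Gx_n\to0.$$

*Proof* Each of the four factors of $G$ is nonexpansive, so the loss of distance at each factor tends to zero. Inequality (2.2) gives the first two limits. Inequality (3.3) then gives $x_n-y_n\to x^*-y^*$ and $y_n-Gx_n\to y^*-x^*$. □

**Lemma 5.2** *Let Assumption 5.1 hold. Let $R_0$ be a pointwise resolvent, and let $T_i:C\to C$, $i\ge0$, be such that each $I-T_i$ is inverse strongly accretive of order $q$. Suppose that*
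$$F=\operatorname{Fix}(G)\cap\operatorname{Fix}(R_0)\cap\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset.$$
*Let $\{x_n\}\subset C$ be Fejér monotone with respect to $F$, and let $x_n-Gx_n$, $x_n-R_0x_n$ and each $x_n-T_ix_n$ tend to zero. If $B_1$, $B_2$ and all the $I-T_i$ are constant, assume also that $\{x_n\}$ is $p$-equi-integrable. Then $\{x_n\}$ converges in norm to a point of $F$.*

*Proof* Fix $x^*\in F$. In the notation of Lemma 5.1, put $d=x^*-y^*$, $b_1=B_1y^*$ and $b_2=B_2x^*$. Lemma 5.1 and Theorem 4.1(a), applied to $\{x_n\}$ or $\{y_n\}$, show that $\{x_n\}$ is $p$-equi-integrable in every case.

Let $C_0$ be the set of $x\in X$ satisfying
$$R_2(x-\lambda_2b_2)=x-d,\qquad R_1(x-d-\lambda_1b_1)=x,\qquad R_0x=x.$$
Each equation has the form $h(\omega,x(\omega))=0$ with $h(\omega,\cdot)$ continuous and nondecreasing. Hence $C_0$ is a box. It contains $x^*$, and both $C_0$ and $C_0-d$ lie in $C$.

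By Lemma 5.1, $h(\cdot,x_n)\to0$ in $X$ for each of the three functions $h$. Put $\tilde x_n=\Pi_{C_0}x_n$. Along any subsequence on which these three limits hold a.e., monotonicity gives $x_n-\tilde x_n\to0$ a.e. Since $|x_n-\tilde x_n|\le|x_n-x^*|$, Vitali's theorem gives $\|x_n-\tilde x_n\|\to0$.

Enumerate the mappings $B_2x-b_2$, $B_1(x-d)-b_1$ and $x-T_ix$ on $C_0$. Multiply each by a positive constant so that it satisfies (2.1) with $\alpha=1$, and call the results $D_1,D_2,\dots$. They are 1-Lipschitz and vanish at $x^*$.

By convexity of $\|\cdot\|^q$, the mapping $B=\sum_k2^{-k}D_k$ satisfies (2.1) on $C_0$. If $Bx=0$, then pairing with $j(x-x^*)$ shows that $D_kx=0$ for all $k$. Thus $x^*\in B^{-1}0\subset F$. Since $B\tilde x_n\to0$, Theorem 4.2 applies. □

**Theorem 5.1** *Let Assumption 5.1 hold, with $\operatorname{Fix}(G)\ne\emptyset$. For $x_0\in C$ and $0\le\sigma_n\le\sigma<1$, let*
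$$x_{n+1}=\sigma_nx_n+(1-\sigma_n)Gx_n,\quad\forall n\ge0.\tag{5.1}$$
*Then $\{x_n\}$ converges in norm to a fixed point of $G$. In particular, if $R_1=R_2=\Pi_C$, then $(x_n,\Pi_C(x_n-\lambda_2B_2x_n))$ converges in norm to a solution of SVI (3.1).*

*Proof* Let $x^*\in\operatorname{Fix}(G)$. Then
$$0\le(1-\sigma)\big(\|x_n-x^*\|-\|Gx_n-x^*\|\big)\le\|x_n-x^*\|-\|x_{n+1}-x^*\|.$$
So $\{x_n\}$ is Fejér monotone, and $x_n-Gx_n\to0$ by Lemma 5.1. If $B_1$ and $B_2$ are constant, then $|x_n-x^*|\le|x_0-x^*|$ pointwise, so $\{x_n\}$ is $p$-equi-integrable. Apply Lemma 5.2 with $R_0=\Pi_C$ and $T_i=I$, and then Lemma 3.1. □

**Theorem 5.2** *Let $p$, $q$ and $C$ be as in Assumption 5.1. Let $B:C\to X$ be $\alpha$-inverse strongly accretive of order $q$, and let $A$ be a pointwise accretive operator with $(A+B)^{-1}0\ne\emptyset$. Let $\{\sigma_n\}$ lie in a compact subset of $(0,1)$, and let $0<\epsilon\le r_n\le(q\alpha/c_q)^{1/(q-1)}$. Then, for every $x_0\in C$, the sequence*
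$$x_{n+1}=\sigma_nx_n+(1-\sigma_n)J_{r_n}(x_n-r_nBx_n)\tag{5.2}$$
*converges in norm to a zero of $A+B$. In particular, for $J_{r_n}=\Pi_C$ it converges in norm to a solution of (3.2).*

*Proof* The mappings $J_{r_n}(I-r_nB)$ are nonexpansive, with fixed point set $(A+B)^{-1}0$. Hence $\{x_n\}$ is Fejér monotone, and $x_n-J_{r_n}(x_n-r_nBx_n)\to0$ by Lemma 2.2. By pointwise monotonicity in the step size, $x_n-Gx_n\to0$ for $G=J_{\epsilon/2}(I-\frac\epsilon2B)$. This $G$ has the form (3.4) with $R_2=\Pi_C$ and $B_2=0$. If $B$ is constant, then $\{x_n\}$ is pointwise dominated as in the preceding proof. Now apply Lemma 5.2. □

Finally, we consider the relaxed method (4.1) of [10] with its viscosity term deleted. Given nonexpansive mappings $T_i:C\to C$ and numbers $\tau_i\in(0,1)$, the $W$-mappings [23] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\tau_kT_kU_{n,k+1}+(1-\tau_k)I,\qquad W_n=U_{n,0}.$$

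**Theorem 5.3** *Let Assumption 5.1 hold and let $A$ be a pointwise accretive operator. Let $T_i:C\to C$, $i\ge0$, be nonexpansive, with each $I-T_i$ inverse strongly accretive of order $q$. Suppose that*
$$F=\bigcap_i\operatorname{Fix}(T_i)\cap\operatorname{Fix}(G)\cap A^{-1}0\ne\emptyset.$$
*Let $\sigma_n,\beta_n,\gamma_n,\delta_n$ lie in a compact subset of $(0,1)$, with $\beta_n+\gamma_n+\delta_n=1$, and let $r_n\ge\epsilon>0$. Then, for every $x_0\in C$, the sequence generated by*
$$\begin{cases}y_n=\sigma_nx_n+(1-\sigma_n)J_{r_n}Gx_n,\\ x_{n+1}=\beta_nx_n+\gamma_nW_ny_n+\delta_nJ_{r_n}Gy_n\end{cases}\tag{5.3}$$
*converges in norm to a point of $F$.*

*Proof* All the mappings in (5.3) are nonexpansive and fix $F$, so $\{x_n\}$ is Fejér monotone. Fix $x^*\in F$ and put $r=\lim\|x_n-x^*\|$. The second line of (5.3) forces $\|y_n-x^*\|\to r$ and $\|W_ny_n-x^*\|\to r$.

By Lemma 2.2, $x_n-J_{r_n}Gx_n\to0$. Hence $x_n-y_n\to0$ and $\|Gx_n-x^*\|\to r$. Lemma 5.1 gives $x_n-Gx_n\to0$, and therefore
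$$\|x_n-J_\epsilon x_n\|\le\|x_n-J_{r_n}x_n\|\to0.$$

Next, $\|U_{n,0}x_n-x^*\|\to r$. Suppose that $\|U_{n,k}x_n-x^*\|\to r$ for some $k$. Lemma 2.2 gives $T_kU_{n,k+1}x_n-x_n\to0$. It follows that $U_{n,k}x_n-x_n\to0$ and $\|U_{n,k+1}x_n-x^*\|\to r$. By induction these limits hold for all $k$, so $x_n-T_kx_n\to0$ for all $k$.

If $B_1$, $B_2$ and all the $I-T_i$ are constant, then $T_i=I$ and $|x_n-x^*|\le|x_0-x^*|$ pointwise. Lemma 5.2 with $R_0=J_\epsilon$ now gives the assertion. □

**Remark 5.1** Theorems 5.1–5.3 compare with earlier work as follows.

(a) For $q=2<p$ and box constraints, Theorem 5.2 improves the weak convergence theorem of [2] to norm convergence, for the same algorithm. Theorem 5.1 gives norm convergence for SVI (3.1) without the viscosity terms used in [8, 10].

(b) For $q=2<p$, the hypothesis on $I-T_i$ in Theorem 5.3 says that $T_i$ is strictly pseudocontractive. With this restriction, a box $C$ and a pointwise operator $A$, Theorem 5.3 dispenses with the contraction in [10, Theorem 4.1]. It also dispenses with all the conditions there on the variation of the parameters.

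(c) The exclusion of $p=2$ is necessary. By [4], there is a nonexpansive self-mapping $T$ of a bounded closed convex set $K\subset L_2[0,1]$ for which an orbit of $(I+T)/2$ does not converge in norm. With $P_K$ the metric projection, this orbit is (5.1) for $C=X$, $R_1=R_2=I$, $B_1=I-TP_K$, $B_2=0$, $\lambda_1=\frac12$ and $\sigma_n=0$. Thus, among the spaces $L_p[0,1]$ with $2\le p<\infty$, Theorem 5.1 with $q=2$ holds exactly when $p>2$.

(d) The theorems do not cover general sunny nonexpansive retracts, general accretive operators, or the order $q=p$ when $p<2$. They give no rate of convergence and, unlike a viscosity method, they do not select a prescribed solution.
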